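# The Super-Robustness of Affine and Projective Estimation in Polynomial Time, when $\alpha>1/(k+1)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** No equivariant estimator withstands more than 50% arbitrary outliers [1-2]. Gao [3] observed that $L^p$ estimation with $p<1$ can stay exact beyond this point when the outliers are scattered, and called this super robustness. For transformations with many parameters, arbitrary inputs and input-dependent outliers, the published polynomial-time guarantees still stop at 50% [4-5].

This paper shows that 50% is the case $k=1$ of a limit $k/(k+1)$, where $k$ is the dimension of the output. Suppose that each observation is correct with probability at least $\alpha>1/(k+1)$, and that the outliers do not concentrate on a hyperplane. Then an affine map from $\mathbb R^d$ to $\mathbb R^k$ is recovered exactly, in polynomial time, from any inputs in general position. The sample size is $d/\alpha$ up to a logarithm and a factor depending on the margin above the threshold. If the outliers are completely arbitrary, the same estimator confines the correct output to an affine subspace of the optimal dimension $\lfloor1/\alpha\rfloor-1$.

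More generally, exact recovery takes time $(d+k)^{O(r)}$ when $\alpha>1/\binom{k+r}{r}$ and the outliers have a bounded density. For maps from $\mathbb R^d$ to itself, any inverse-polynomial fraction of good observations therefore suffices in polynomial time. Statistical query lower bounds match the threshold $1/(k+1)$ exactly for nearly linear sample size, and match the sample exponent $r$ within a factor of two.

## 1. Transformation Estimation Problem

We observe a system

$$O=T_*(I),\qquad I\in\mathbb R^d,\quad O\in\mathbb R^k, \tag{1}$$

through pairs $(I_1,O_1),\dots,(I_N,O_N)$ in which most outputs are wrong. The task is to find the ideal transformation $T_*$.

Write $[z]=(1,z)/|(1,z)|$. We allow any projective transformation, so that $[T_*(I)]$ is parallel to $P[I]$ for a $(k+1)\times(d+1)$ matrix $P$. This covers the translations, rotations, scalings and Euclidean transforms of [3], as well as affine maps and camera models.

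We choose units so that the ideal outputs and the good outputs lie in the unit ball, and we assume

$$\|P\|_F\le1,\qquad |P[I_i]|\ge b>0. \tag{2}$$

If $T_*(I)=AI+a$ with $\|A\|_F^2+|a|^2\le R^2$ and $|I_i|\le R$, then $b=1/(1+R^2)$ works.

We use the following terms.

**Experiment** The observations arrive in order. The inputs are arbitrary and may be chosen by an adversary who sees the past. $\Pr_i$ denotes probability conditional on the past and on $I_i$.

**Good observation** Each observation is good or noisy, and the estimator is not told which. A good observation has $|O_i-T_*(I_i)|\le\tau$. It is perfect when $\tau=0$. Throughout,

$$\Pr\nolimits_i(\text{observation } i\text{ is good})\ge\alpha. \tag{3}$$

This is the Massart condition of [4]. The law of a noisy output may depend on the input, the past and $T_*$ in any way.

**Spread noise** The noise is spread, with constant $\Lambda\ge1$, if for every hyperplane $H\subset\mathbb R^k$ and every $t>0$,

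$$\Pr\nolimits_i\big(\text{noisy},\ |O_i|\le1,\ \operatorname{dist}(O_i,H)\le t\big)\le\Lambda t. \tag{4}$$

For example, an adversary may choose each wrong output, which is then perturbed by $N(0,\sigma^2\mathrm{Id})$ with $\sigma\le1$. Here $\Lambda=1/\sigma$. Exact recovery will depend only on $\log\Lambda$ and $\log(1/b)$, so $\sigma$ may be exponentially small.

**Super robustness** Following [3], this means a controlled error although the noisy observations are the majority. It is strict if perfect good observations give $T_*$ exactly.

**Flat** An affine subspace of $\mathbb R^k$.

**Cost** We count real arithmetic operations, charging $O(n^3)$ for an eigendecomposition of order $n$. The bounds $\alpha,b,\Lambda$ are known.

The main result is Theorem 2, which gives strict super robustness when $\alpha>1/(k+1)$. It rests on Theorem 1, which assumes nothing about the noise. Theorem 3 treats imperfect good observations, Theorem 4 treats smaller $\alpha$, and Theorem 5 gives lower bounds. Table 1 compares the thresholds with earlier ones.

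| Method | Good fraction must exceed | When $k=d$ | Time |
|---|---|---|---|
| Massart regression [4] | $1/2$ | $1/2$ | polynomial |
| Subspace recovery [6-8] | $\frac{d+1}{d+k+1}$ | about $1/2$ | polynomial |
| Tensored subspace recovery [9] | about $\big(\frac{d+1}{d+k+1}\big)^r$ | about $2^{-r}$ | $(d+k)^{O(r)}$ |
| Theorem 2 | $1/(k+1)$ | $1/(d+1)$ | polynomial |
| Theorem 4 | $1/\binom{k+r}{r}$ | about $r!/d^{\,r}$ | $(d+k)^{O(r)}$ |

**Table 1.** Exact recovery of an affine map

The subspace methods are applied to the graph of $T_*$. They do not need (3), so their model differs from ours, and the worst-case hardness result of [6] does not apply here.

Random sampling [10] needs about $\alpha^{-(d+1)}$ trials. List-decodable regression [11-12] takes time $d^{\mathrm{poly}(1/\alpha)}$ and needs anti-concentrated inputs. It becomes polynomial in $1/\alpha$ when large batches of well-conditioned random inputs are good or bad together [13-14]. Convex estimators tolerate a majority of outliers that are independent of suitable inputs [15]. To our knowledge, no earlier result gives time polynomial in $1/\alpha$ for arbitrary inputs and input-dependent noise.

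Two results in coding theory are analogous to ours, though they rely on the algebra of particular codes. Interleaved Reed–Solomon codes can be decoded from an error fraction approaching $k/(k+1)$ [16]. Linear-algebraic list decoders confine the answer to a small affine subspace [17].

## 2. An Estimator Derived from $L^p$, when $p\to0$

We work in a slightly more general setting. A vector $\theta\in\mathbb R^m$ with $|\theta|\le1$ is unknown. At step $i$ we first see a $D\times m$ matrix $V_i$ with $\|V_i\|\le1$ and $|V_i\theta|\ge b$. We then see a unit vector $u_i\in\mathbb R^D$. Put $v_i=V_i\theta/|V_i\theta|$. A good observation satisfies

$$\operatorname{dist}(v_i,\mathbb Ru_i)\le\tau. \tag{5}$$

For the system (1), $\theta$ lists the entries of $P$, $V_i$ is the map $P\mapsto P[I_i]$, and $u_i=[O_i]$. Thus $D=k+1$ and $m=(d+1)(k+1)$. Condition (5) holds because $\operatorname{dist}([z],\mathbb R[z'])\le|z-z'|$.

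### 2.1 The estimator

We begin with motivation, which the proofs do not use. As $p\to0$, the $L^p$ cost becomes a sum of logarithms of residuals. Replace the unknown $\theta$ by a second moment matrix $\Sigma$, and consider Tyler's loss [18]

$$\log\det S+D\log(u_i^\top S^{-1}u_i),\qquad S=V_i\Sigma V_i^\top. \tag{6}$$

Suppose $\Sigma$ describes an affine map $T$ whose coefficients have independent centered perturbations of variance $\sigma^2$. Up to terms free of $T$, (6) is then

$$(k+1)\log\big(\sigma^2(1+|I_i|^2)+|O_i-T(I_i)|^2\big).$$

So (6) extends the smoothed limit of the $L^p$ cost to all $\Sigma$. In a single $D$-dimensional sample, Tyler's estimator degenerates when one direction carries more than $1/D$ of the mass [19]. We will obtain the same threshold although every observation has its own $V_i$.

The update below is a slightly biased gradient step for (6), applied to $Q=\Sigma^{-1}$. Such updates appear in [20], and the determinant–trace comparison in Section 2.2 is standard in online learning [21]. Counting the steps at which an estimator abstains follows [22].

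Fix $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1/8]$. Put

$$\eta=\frac\gamma2,\qquad \lambda=\frac{\delta b^2\varepsilon^2}{2},\qquad K=\frac{8m}{\gamma^2}\log\frac{8}{\gamma^2\lambda}. \tag{7}$$

Start from $Q_1=\mathrm{Id}$. At step $i$, do the following.

1. Form $S_i=V_iQ_i^{-1}V_i^\top$. Let $L_i$ be the span of its eigenvectors with eigenvalue greater than $\lambda$. Let $j_i=\dim L_i$, and let $\Pi_i$ be the orthogonal projection onto $L_i$.
2. Let $W_i$ equal $S_i^{-1/2}$ on $L_i$ and zero on $L_i^\perp$. Put $B_i=W_iV_i$.
3. Read $u_i$, and decide by a rule specified later whether to *admit* it. Nothing is admitted if $j_i=0$. Without admission, put $Q_{i+1}=Q_i$.
4. On admission, choose a unit vector $e_i\in L_i$ with $W_iu_i\in\mathbb Re_i$, and put

$$Q_{i+1}=Q_i+\eta\,B_i^\top\big(c_i\Pi_i-e_ie_i^\top\big)B_i,\qquad c_i=\frac{1+\gamma}{j_i}. \tag{8}$$

The subspace $L_i$ is known before $u_i$ is read. When $D\le m$, a step costs $O(m^3)$ operations.

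### 2.2 Few observations are admitted

Consider an admission, and drop the index $i$. The matrix $C=BQ^{-1/2}$ satisfies $CC^\top=\Pi$. The new matrix is

$$Q^{1/2}\big(\mathrm{Id}+\eta\,C^\top(c\Pi-ee^\top)C\big)Q^{1/2}.$$

The middle factor has the eigenvalue $1+\eta c$ with multiplicity $j-1$, and the eigenvalue $1+\eta(c-1)$ once. Its other eigenvalues equal 1. All are at least $1/2$, so $Q$ stays positive definite.

Since $jc=1+\gamma\le2$,

$$(j-1)c+(c-1)=\gamma,\qquad (j-1)c^2+(c-1)^2=1-c(2-jc)\le1.$$

Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get

$$\log\det Q_{i+1}-\log\det Q_i\ge\eta\gamma-\eta^2=\gamma^2/4. \tag{9}$$

The matrix $B$ has rank $j$ and $\|B\|^2\le1/\lambda$. Hence the trace of $Q$ grows by at most $\eta cj/\lambda\le1/\lambda$. After $t$ admissions, the arithmetic–geometric mean inequality gives

$$t\gamma^2/4\le m\log\big(1+t/(m\lambda)\big). \tag{10}$$

Put $z=t/m$ and $a=4/\gamma^2$. The inequality $\log y\le y-1$, applied to $y=(\lambda+z)/(2a)$, gives

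$$z\le a\log(1+z/\lambda)\le a\log(2a/\lambda)+z/2.$$

Thus $t\le K$, whatever the data are.

### 2.3 The ideal output is never lost

Assume $\tau^2\le\lambda/K$. Assume also that, whenever $\operatorname{dist}(v_i,L_i)\le\varepsilon$, the admission rule satisfies

$$(1+\gamma)\Pr\nolimits_i(\text{admitted})\le j_i\,\Pr\nolimits_i(\text{admitted and good}). \tag{11}$$

Let $X_i=\theta^\top Q_i\theta$. By the definition of $L_i$,

$$|(\mathrm{Id}-\Pi_i)V_i\theta|^2\le\|(\mathrm{Id}-\Pi_i)V_iQ_i^{-1/2}\|^2X_i\le\lambda X_i.$$

With (7) and $|V_i\theta|\ge b$, this gives

$$X_i\le2/\delta\quad\Longrightarrow\quad\operatorname{dist}(v_i,L_i)\le\varepsilon. \tag{12}$$

Let $w_i=B_i\theta$, which is fixed before $u_i$ is drawn. On admission,

$$X_{i+1}-X_i=\eta\big(c_i|w_i|^2-\langle e_i,w_i\rangle^2\big).$$

If the observation is also good, then $V_i\theta$ is a multiple of $u_i$ plus a vector of length at most $\tau$. Applying $W_i$ shows that $w_i$ is within $\tau/\sqrt\lambda$ of $\mathbb Re_i$. Therefore $\langle e_i,w_i\rangle^2\ge|w_i|^2-1/K$. For a noisy observation we use only $\langle e_i,w_i\rangle^2\ge0$.

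Let $t_i$ be the number of admissions before step $i$, and put $Y_i=X_i+1-t_i/K$. Then $Y_i\ge X_i\ge0$ and $Y_1\le2$, and

$$Y_{i+1}-Y_i\le\eta|w_i|^2\big(c_i\mathbf 1_{\text{admitted}}-\mathbf 1_{\text{admitted and good}}\big). \tag{13}$$

By (11) and (12), the right side has nonpositive conditional expectation while $X_i\le2/\delta$. So $Y$, stopped when $X$ first exceeds $2/\delta$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $2/\delta$ with probability at most $\delta$. We have proved:

**Lemma 1.** *At most $K$ observations are ever admitted. Suppose $\tau^2\le\lambda/K$, and (11) holds whenever $\operatorname{dist}(v_i,L_i)\le\varepsilon$. Then, with probability at least $1-\delta$, $\operatorname{dist}(v_i,L_i)\le\varepsilon$ for all $i$.*

### 2.4 Two elementary facts

For a subspace $L\subset\mathbb R^{k+1}$, let $F(L)=\{z:(1,z)\in L\}$. If nonempty, it is a flat of dimension $\dim L-1$. We have

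$$|z|\le1,\quad \operatorname{dist}([z],L)\le t\le\tfrac14\quad\Longrightarrow\quad\operatorname{dist}(z,F(L))\le4t. \tag{14}$$

Indeed, $L$ contains a vector $(1+\xi_0,z+\xi)$ with $|(\xi_0,\xi)|\le\sqrt2\,t<1/2$. The point $(z+\xi)/(1+\xi_0)$ lies in $F(L)$. Its distance from $z$ is $|\xi-\xi_0z|/(1+\xi_0)\le4t$.

Next, suppose some steps are selected, each before its output is seen. By (3), the number of good observations among $M$ selected steps dominates a binomial variable with parameters $M$ and $\alpha$. Put

$$M(h)=\big\lceil(2h+8\log(1/\delta))/\alpha\big\rceil. \tag{15}$$

By the Chernoff bound, the probability that $M(h)$ steps are selected and fewer than $h$ of the first $M(h)$ are good is at most $\delta$.

## 3. Robustness under Arbitrary Noise

Take an integer $q\ge1$ with $\alpha(q+1)\ge1+\gamma$. Admit observation $i$ exactly when $j_i>q$.

If $j_i>q$, then (11) follows from $1+\gamma\le j_i\alpha$. Otherwise both sides of (11) vanish. Put $F_i=F(L_i)$. Lemma 1 and (14) give:

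**Theorem 1.** *Assume (2), (3), $\alpha(q+1)\ge1+\gamma$ and $\tau^2\le\lambda/K$. Let the inputs and the noisy outputs be arbitrary. Before reading $O_i$, the estimator announces $F_i$, at a cost of $O(d^3k^3)$ operations. With probability at least $1-\delta$:*

- *every $F_i$ is a flat within $4\varepsilon$ of $T_*(I_i)$;*
- *$\dim F_i\le q-1$ at all but $K=O\big(dk\gamma^{-2}\log\frac1{\gamma\delta b\varepsilon}\big)$ steps.*

One may take $q=\lceil2/\alpha\rceil$ and $\gamma=1$. One may also take $q=\lfloor1/\alpha\rfloor$ and $\gamma=\alpha(q+1)-1$.

The second choice is optimal. Suppose $q=\lfloor1/\alpha\rfloor\le k+1$, and draw every output uniformly from $q$ fixed affinely independent points of the unit ball. Each of the $q$ constant maps is a valid ideal transformation for these data. With probability at least $1-q\delta$, any method with the first guarantee must announce flats close to all $q$ points. For small $\varepsilon$, such flats have dimension at least $q-1$.

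## 4. Strict Super Robustness on Affine and Projective Transforms

Now let the good observations be perfect, let the noise be spread, and let $\alpha(k+1)\ge1+\gamma$.

Put $k'=\min(k,\lceil2/\alpha\rceil)$, so that $\alpha(k'+1)\ge1+\gamma$. We run the estimator on the first $k'$ output coordinates. Since $|T_*(I_i)|\le1$, the leading coordinate of $P[I_i]$ has magnitude at least $b/\sqrt2$. Thus (2) holds for the reduced system with $b/\sqrt2$ in place of $b$, and $m=O(d/\alpha)$.

Apply Theorem 1 with

$$q=k',\qquad \varepsilon=\frac{\delta}{4\Lambda N}. \tag{16}$$

At all but $K$ steps we have $j_i\le k'$. At these steps we label the observation. We call it good if $|O_i|\le1$ and its first $k'$ coordinates are within $4\varepsilon$ of $F_i$. Otherwise we call it noisy.

With probability at least $1-\delta$, no good observation is mislabeled. At a labeled step, $F_i\times\mathbb R^{k-k'}$ lies in a hyperplane fixed before $O_i$ is drawn. By (4), the probability that any noisy observation is mislabeled is at most $4\varepsilon\Lambda N=\delta$.

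If $N\ge K+M(d+2)$, then (15) provides $d+2$ labeled good observations, except with probability $\delta$. Suppose that any $d+1$ inputs are affinely independent. These observations then determine an affine map, or an invertible projective map, by linear equations.

**Theorem 2.** *Assume (2), (3), (4), $\tau=0$ and $\alpha(k+1)\ge1+\gamma$. The estimator makes one pass over the data, with $O(d^3/\alpha^3)$ operations per observation. With probability at least $1-3\delta$, both of the following hold.*

*(a) For arbitrary inputs and any projective $T_*$, it labels all but*

$$O\Big(\frac{d}{\alpha\gamma^2}\log\frac{\Lambda N}{\gamma\delta b}\Big)$$

*observations as good or noisy, and every label is correct.*

*(b) Suppose $T_*$ is known to be affine, or known to be an invertible projective map, and any $d+1$ inputs are affinely independent. Then it returns $T_*$ exactly, provided that*

$$N\ge C\,\frac{d}{\alpha\gamma^2}\log\frac{\Lambda d}{\alpha\gamma\delta b}, \tag{17}$$

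*where $C$ is an absolute constant.*

Thus any noise fraction below $2/3$ is tolerated for planar outputs, and any fraction below $3/4$ for spatial outputs, whatever the input dimension. When $k=d$, about $d$ good observations among about $d^2$ are enough, up to the logarithm.

The factor $d/\alpha$ in (17) is necessary. Draw an affine $T_*$ from a density and let the noise be independent of it. With at most $d$ good observations, its posterior has no atom. Success with probability $1/2$ therefore requires $\alpha N\ge(d+1)/2$, by Markov's inequality.

No fixed $p$ gives this guarantee for the $L^p$ estimator. If a noisy majority is spread over a sufficiently small ball around a wrong translation, that translation has a smaller $L^p$ cost than the ideal one.

## 5. Super Robustness with Imperfect Good Observations

We now allow $\tau>0$, and we let part of the noise be fully adversarial. In place of (4), assume only that every hyperplane $H$ satisfies

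$$\Pr\nolimits_i\big(\text{noisy},\ |O_i|\le1,\ \operatorname{dist}(O_i,H)\le8\varepsilon\big)\le\frac{1-\gamma}{1+\gamma}\,\alpha. \tag{18}$$

Use all $k$ coordinates. Admit observation $i$ when $j_i\ge2$, $|O_i|\le1$ and $\operatorname{dist}(u_i,L_i)\le2\varepsilon$.

We check (11), assuming $\alpha(k+1)\ge1+\gamma$ and $\tau^2\le\lambda/K$. Only $j_i\ge2$ needs attention. Suppose $\operatorname{dist}(v_i,L_i)\le\varepsilon$. A good observation has $\operatorname{dist}(u_i,L_i)\le\tau+\varepsilon\le2\varepsilon$, so it is admitted. Let $g\ge\alpha$ be its probability.

If $j_i=k+1$, then (11) follows from $1+\gamma\le(k+1)g$.

If $2\le j_i\le k$, then $F_i$ lies in a hyperplane. By (14), every admitted output is within $8\varepsilon$ of that hyperplane. Hence

$$\Pr\nolimits_i(\text{admitted})\le g+\frac{1-\gamma}{1+\gamma}\alpha\le\frac{2g}{1+\gamma},$$

which again gives (11).

On the event of Lemma 1, every good observation with $j_i\ge2$ is admitted, and there are at most $K$ admissions. By (15), fewer than $M(K+1)$ steps have $j_i\ge2$, except with a further probability $\delta$. At all other steps, $F_i$ is a single point.

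**Theorem 3.** *Assume (2), (3), (18), $\alpha(k+1)\ge1+\gamma$ and $\tau\le b\varepsilon\sqrt{\delta/(2K)}$, with $K$ as in Theorem 1. Let the inputs be arbitrary. With probability at least $1-2\delta$, at all but $O(K/\alpha)$ steps the estimator announces a single point before reading $O_i$. Every such point is within $4\varepsilon$ of $T_*(I_i)$.*

For affine $T_*$, least squares on the announced points gives a map with root mean square error at most $4\varepsilon$ on those inputs.

Condition (18) allows arbitrary noise of probability $\beta$ together with spread noise, provided that $\beta+8\Lambda\varepsilon\le\alpha(1-\gamma)/(1+\gamma)$. Every $\beta<\alpha$ is covered by taking $\gamma$ and $\varepsilon$ small. This is sharp, since noise of probability $\alpha$ can imitate a second transformation. It gives an algorithmic form to the principle in [3] that the good observations must be the largest consistent group.

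## 6. Strict Super Robustness when $\alpha\le1/(k+1)$

Smaller good fractions are handled by raising the dimension of the output. We use tensor powers, as [9] does for subspace recovery. Fix $r\ge1$ and put

$$D=\binom{k+r}{r},\qquad m=\binom{k+r}{r}\binom{d+r}{r}. \tag{19}$$

Assume $\tau=0$ and $\alpha D\ge1+\gamma$. In place of (4), assume that for some $\Lambda\ge1$,

$$\Pr\nolimits_i(\text{noisy},\ O_i\in E)\le\Lambda\operatorname{vol}(E)\quad\text{for all measurable subsets } E\text{ of the unit ball}. \tag{20}$$

### 6.1 The noise avoids hypersurfaces

Let $Z$ be a symmetric tensor of order $r$ on $\mathbb R^{k+1}$ with $|Z|=1$. Put $f(z)=\langle Z,(1,z)^{\otimes r}\rangle$. Each coefficient of $f$ is an entry of $Z$ multiplied by the number of times that entry occurs. So the absolute coefficients of $f$ sum to at least 1.

By the three-term recurrence, the absolute coefficients of the Legendre polynomial of degree $j$ sum to at most $3^j$. Normalizing it for the uniform probability on $[-1,1]$ multiplies it by $\sqrt{2j+1}\le2^j$. Expand $f$ in the $D$ orthonormal product Legendre polynomials of total degree at most $r$. The Cauchy–Schwarz inequality gives

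$$\sup_{[-1,1]^k}|f|\ge\|f\|_{L^2}\ge6^{-r}D^{-1/2}\ge\big(6\sqrt{k+1}\big)^{-r}. \tag{21}$$

We use the Brudnyi–Ganzburg inequality [23]. For a polynomial $f$ of degree at most $r$, a convex body $\Omega\subset\mathbb R^k$ and a subset $E\subset\Omega$ of positive volume, it states that

$$\sup_\Omega|f|\le\big(4k\operatorname{vol}\Omega/\operatorname{vol}E\big)^r\sup_E|f|.$$

If $|z|\le1$ and $|\langle Z,[z]^{\otimes r}\rangle|\le\varepsilon$, then $|f(z)|\le2^{r/2}\varepsilon$. Taking $\Omega=[-1,1]^k$ and using (21), we obtain

$$\operatorname{vol}\big\{z:|z|\le1,\ |\langle Z,[z]^{\otimes r}\rangle|\le\varepsilon\big\}\le50\cdot2^kk^2\varepsilon^{1/r}. \tag{22}$$

### 6.2 The lifted system

Restrict $P^{\otimes r}$ to symmetric tensors. In orthonormal bases it is a matrix with $m$ entries and Frobenius norm at most 1. It maps $[I_i]^{\otimes r}$ to $(P[I_i])^{\otimes r}$. So Section 2 applies with $u_i=[O_i]^{\otimes r}$ and with $b^r$ in place of $b$.

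Take

$$\varepsilon=\Big(\frac{\delta}{50\cdot2^kk^2\Lambda N}\Big)^r,$$

and admit observation $i$ exactly when $j_i=D$. Condition (11) holds because $\alpha D\ge1+\gamma$. By (7),

$$K=O\Big(\frac{rkm}{\gamma^2}\log\frac{\Lambda N}{\gamma\delta b}\Big).$$

When $j_i<D$, label the observation good if $|O_i|\le1$ and $\operatorname{dist}(u_i,L_i)\le\varepsilon$, and noisy otherwise. By Lemma 1, no good observation is mislabeled, except with probability $\delta$.

For the noisy observations, choose a unit tensor $Z\perp L_i$ before $O_i$ is drawn. By (20) and (22), the probability that any of them is mislabeled is at most $\delta$. We finish as in Section 4, using (15) and $1/\alpha\le D$.

**Theorem 4.** *Assume (2), (3), (20), $\tau=0$ and $\alpha\binom{k+r}{r}\ge1+\gamma$. Let $m$ be as in (19). With probability at least $1-3\delta$, the estimator labels all but $K$ observations, and every label is correct. If $T_*$ and the inputs are as in Theorem 2(b), it also returns $T_*$ exactly once*

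$$N\ge C\,\frac{rkm}{\gamma^2}\log\frac{\Lambda m}{\gamma\delta b}.$$

*Each observation costs $O(m^3)$ operations.*

| $k$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| 2 | 2/3 | 5/6 | 9/10 |
| 3 | 3/4 | 9/10 | 19/20 |
| 10 | 10/11 | 65/66 | 285/286 |

**Table 2.** Every noise fraction below the listed value is tolerated

When $k=d$ and $c$ is fixed, the good fraction $\alpha=d^{-c}$ is handled with a fixed $r$, hence in polynomial time. When $k$ is fixed, $r=O(\alpha^{-1/k})$ suffices.

## 7. Limits of Super Robustness

We show that the dependence on $k$ and $\alpha$ is necessary for statistical query algorithms [24]. Such an algorithm submits functions $\psi$ of one observation, with values in $[0,1]$. If $\psi$ has mean $\bar\psi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within

$$\max\Big(1/n,\ \sqrt{\bar\psi(1-\bar\psi)/n}\Big)$$

of $\bar\psi$. The parameter $n$ plays the role of the sample size.

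We use the moment-matching method of [25], which [26] applied to scalar regression with a majority of outliers. Conditional Hermite coefficients are used as in [27], and singular hidden laws were treated in [28]. The additional requirements here are condition (3), a bounded noise density, and the precise good fractions.

Throughout this section, $k$, $\ell\ge1$ and $\alpha$ are fixed. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ with Gaussian mean zero. We will construct a pair $(s,y)$, an ideal output and an observed output, with three properties.

- **(i)** $s$ has a density $\mu\le C_0\varphi$ for some constant $C_0$.
- **(ii)** Given $s$, we have $y=s$ with probability at least $\alpha$. The rest of the conditional law of $y$ has a density bounded uniformly in $s$.
- **(iii)** $\mathbb E[f(s)\mid y]=0$ for every $f\in\mathcal P$.

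### 7.1 Case $\ell=2$ and $\alpha<1/(k+1)$

Draw a uniformly random orthogonal matrix of order $k+1$. Condition on the event, of positive probability, that every entry of its first row has magnitude at least $1/(2\sqrt{k+1})$. Write its columns as $a_j(1,z_j)$. Then

$$\sum_ja_j^2\,(1,z_j)(1,z_j)^\top=\mathrm{Id}. \tag{23}$$

So the weights $a_j^2$ on the distinct points $z_j$ form a probability measure with mean zero and identity covariance.

Given the matrix, draw $s$ from this measure, and independently draw $y_0$ uniformly from the $z_j$. Then $\Pr(y_0=s\mid s)=1/(k+1)$, and (iii) holds for $y_0$. Before the conditioning, each $z_j$ has a multivariate Cauchy density. Hence $s$ has a bounded density $\mu$ with compact support, which gives (i).

It remains to give the noise a density. When $y_0\ne s$, add an independent Gaussian with covariance $\sigma^2\mathrm{Id}$ and density $\varphi_\sigma$. Call the resulting output $y_1$. By (iii) for $y_0$, every $f\in\mathcal P$ satisfies

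$$\mathbb E[f(s);\,y_0\ne s,\ y_0\in dy]=-\frac{f(y)\mu(y)}{k+1}\,dy.$$

Therefore

$$\mathbb E[f(s);\,y_1\in dy]=G_f(y)\,dy,\qquad G_f=\frac{f\mu-(f\mu)*\varphi_\sigma}{k+1}. \tag{24}$$

The function $G_f$ is bounded, has integral zero, and tends to zero in $L^1$ as $\sigma\to0$.

Let $(f_j)$ be an orthonormal basis of $\mathcal P$ in $L^2(\mu)$, with $|f_j|\le B$ on the support of $\mu$. To the conditional law of $y_1$ given $s$, add the nonnegative bounded density

$$\sum_j\big(B\,|G_{f_j}(y)|-f_j(s)\,G_{f_j}(y)\big). \tag{25}$$

Its mass $\Delta=B\sum_j\|G_{f_j}\|_1$ does not depend on $s$. Divide the total by $1+\Delta$ to obtain the law of $y$ given $s$.

Each $f_j$ has $\mu$-mean zero. So integrating (25) against $f_j(s)\mu(s)$ gives $-G_{f_j}(y)$, which cancels (24) and proves (iii). The good probability is $1/((k+1)(1+\Delta))$. It exceeds $\alpha$ for small $\sigma$, which proves (ii).

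### 7.2 Case $\alpha\le1/\binom{k+\ell}{\ell}$

Put $D=\binom{k+\ell}{\ell}$, so that $\dim\mathcal P=D-1$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\mathcal P\subset L^1(\varphi)$, and extend the functionals by the Hahn–Banach theorem. We obtain a basis $(f_j)$ and functions $g_j$ with

$$\int|f_j|\varphi=1,\qquad |g_j|\le1,\qquad \int g_jf_l\,\varphi=\mathbf 1_{j=l}.$$

Draw $s$ from $\varphi$. Let $y=s$ with probability $1/D$, and give the rest of its conditional law the density

$$\frac1D\sum_j\big(|f_j(y)|-g_j(s)f_j(y)\big)\varphi(y). \tag{26}$$

This is nonnegative and bounded, and has mass $(D-1)/D$. So (i) and (ii) hold. Integrating (26) against $f_l(s)\varphi(s)$ gives $-f_l(y)\varphi(y)/D$. This cancels the contribution of the event $y=s$, which proves (iii).

### 7.3 Hiding the transformation

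Let $d=kd'$ and regard an input as a $k\times d'$ matrix. Any leftover coordinates can be filled with independent Gaussians. For a unit vector $v\in\mathbb R^{d'}$, put

$$I=sv^\top+\Gamma(\mathrm{Id}-vv^\top),\qquad O=y,\qquad T_v(I)=Iv, \tag{27}$$

where $\Gamma$ is an independent standard Gaussian matrix. Then $T_v(I)=s$. Let $\mathbb P_v$ be the law of $(I,O)$. Under $\mathbb P_0$, let $I$ be standard Gaussian and let $O$ be an independent copy of $y$.

These experiments are of the kind treated above. The inputs are almost surely in general position. Except with probability $\delta$, all $N$ of them have norm $O(\sqrt{d+\log(N/\delta)})$. After rescaling the outputs, (2), (4) and (20) then hold with $\log\Lambda$ and $\log(1/b)$ at most $O(\log(dN/\delta))$.

Let $h_J$ be the orthonormal Hermite polynomials on $\mathbb R^k$, and put $\zeta_J(y)=\mathbb E[h_J(s)\mid y]$. By (iii), $\zeta_J=0$ for $1\le|J|\le\ell$. By (i) and Jensen's inequality, $\mathbb E\zeta_J^2\le C_0$.

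The law $\mathbb P_v$ has a singular part, so we smooth it first. For $0<a<1$, replace $s$ in the formula for $I$ by $as+\sqrt{1-a^2}\,g$, with $g$ an independent standard Gaussian. By Mehler's formula, the smoothed law has density

$$R_v^a=\sum_Ja^{|J|}\zeta_J(O)\,h_J(Iv)$$

with respect to $\mathbb P_0$, and the series converges in $L^2$. Writing $t=|\langle v,v'\rangle|$, orthogonality gives

$$\big|\mathbb E_0(R_v^a-1)(R_{v'}^a-1)\big|\le C_0\sum_{|J|>\ell}t^{|J|}\le C_0(kt)^{\ell+1}(1-t)^{-k}. \tag{28}$$

Let $\omega$ be the uniform probability on the unit sphere of $\mathbb R^{d'}$. For a set $A$ with $\omega(A)>0$, let $\mathbb P_A$ be the average of $\mathbb P_v$ over $A$. Let $\chi_A$ be the average of the right side of (28) over $A\times A$. Then every bounded $\psi$ satisfies

$$(\mathbb E_A\psi-\mathbb E_0\psi)^2\le\chi_A\operatorname{Var}_0\psi. \tag{29}$$

For continuous $\psi$, apply the Cauchy–Schwarz inequality to the smoothed laws and let $a\to1$. For measurable $\psi$, approximate by bounded continuous functions in $L^2(\mathbb P_A+\mathbb P_0)$.

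Fix $\kappa>0$, and put

$$c=\min\Big(\frac14,\frac{\kappa}{2(\ell+1)}\Big),\qquad n=d^{(\ell+1)/2-\kappa}.$$

For fixed $v$ and uniform $v'$, the density of $t$ is at most $\sqrt{d'}\,(1-t^2)^{(d'-3)/2}$. Also $(1-t)^{-k}\le2^k(1-t^2)^{-k}$. Splitting the average at $t=d^{-1/2+c}$ gives

$$\chi_A\le O\big(d^{-(\ell+1)(1/2-c)}\big)+e^{-\Omega(d^{2c})}/\omega(A). \tag{30}$$

For large $d$, this is at most $1/(2n)$ whenever $\omega(A)\ge e^{-2d^c}$.

Now answer every query $\psi$ by $\bar\psi_0=\mathbb E_0\psi$. Suppose this answer is invalid for $\mathbb P_v$. Put $\bar\psi=\mathbb E_v\psi$ and $\xi=|\bar\psi-\bar\psi_0|$. Then $\xi>1/n$ and $n\xi^2>\bar\psi(1-\bar\psi)$, so

$$\operatorname{Var}_0\psi\le\bar\psi_0(1-\bar\psi_0)\le\bar\psi(1-\bar\psi)+\xi<2n\xi^2.$$

Let $A$ be the set of such $v$ for which $\bar\psi-\bar\psi_0$ has a given sign. Then (29) and (30) force $\omega(A)<e^{-2d^c}$.

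Fix the random choices of the algorithm. After $e^{d^c}$ queries, all the answers are still valid for all but an $o(1)$ fraction of the vectors $v$, and the resulting estimate does not depend on $v$. Since $\|T_v-T_{v'}\|=|v-v'|$, one estimate is within $1/2$ of $T_v$ for only an $o(1)$ fraction of $v$.

**Theorem 5.** *Fix $k$, $\ell$, $\alpha$ and $\kappa>0$. Suppose that either*

- *$\ell=2$ and $\alpha<1/(k+1)$, or*
- *$\alpha\le1/\binom{k+\ell}{\ell}$.*

*The experiments (27) have independent observations, perfect good outputs, good probability at least $\alpha$ at every input, and a bounded noise density. There are $c>0$ and a valid $\mathrm{VSTAT}(d^{(\ell+1)/2-\kappa})$ oracle with the following property. For uniformly random $v$, any algorithm making at most $e^{d^c}$ queries estimates $T_v$ within $1/2$ in operator norm with probability $o(1)$ as $d\to\infty$.*

The obstacle is computational. In these experiments exhaustive search needs only $O(d)$ observations, because almost surely no affine map fits $d+2$ observations that include a noisy one.

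## 8. Conclusions

The noise fraction that an efficient estimator can tolerate is governed by the dimension $k$ of the output. For fixed $k$ and $\alpha$, and up to logarithmic or arbitrarily small polynomial factors, the results are as follows.

- If $\alpha>1/(k+1)$, then about $d$ observations give exact recovery in polynomial time.
- If $\alpha<1/(k+1)$, then efficient statistical query algorithms need the accuracy of $d^{3/2}$ observations.
- If the least $r$ with $\alpha\binom{k+r}{r}>1$ is at least 2, then about $d^{\,r}$ observations suffice, and efficient statistical query algorithms need the accuracy of $d^{\,r/2}$.

The upper bounds make no distributional assumption on the inputs, but they rely on (3). The error tolerated in the good observations is inverse polynomial. The lower bounds apply to statistical query algorithms only, and the factor of two in the exponent remains open.
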